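\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\allowdisplaybreaks
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace*{2pt}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharing an LRU Cache among Providers with Common Content:
A Hand-Over Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide a cache of unit-size files among content providers whose catalogs overlap. A conventional design splits the request flows into fixed groups and serves each group from its own LRU slice. No grouping is best for all workloads. We show that the choice can be avoided: give each of the $L$ flows a slice, and hand every cached file over to the flow that requested it last. Suppose that requests are stationary and independent across files, with arbitrary dependence among the requests for any one file. Then every conventional design with $C$ slots is matched, to within $2/C$ in hit probability, by a hand-over cache with $O(\sqrt{LC\log C}+L\log C)$ more slots. This also holds provider by provider if each hit is credited to the previous requester. For Poisson requests in the large-cache limit, no extra space is needed, the gain can be arbitrarily large, and maximizing concave utilities of credited hits is a concave program. In the same limit, finding the best conventional grouping is NP-hard, and we determine the exact worst case of the grouping proposed by Dehghan et al. Finally, a polynomial-time online policy with few extra slots comes arbitrarily close to every conventional design in weighted credited hits. No such policy exists for weighted received hits if random SAT formulas are hard to refute.
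\end{abstract}

\section{Introduction}
A cache in a content delivery network serves many content providers (CPs), and the same video or software package may appear in several of their catalogs. The operator then faces a dilemma. Separate Least Recently Used (LRU) slices waste space on duplicates. A joint slice stores each file once, but lets the unpopular requests of one CP push out the popular files of another.

Dehghan, Chu, Nain and Towsley~\cite{DCNT} studied this problem for Poisson requests and large caches. For disjoint catalogs their answer is complete: one slice per CP is at least as good as sharing, and the best sizes solve a concave program. For overlapping catalogs they proposed a separate slice for each set of files served by the same CPs. With two CPs, they showed that this is at least as good as sharing, and at least as good as private slices if both CPs have the same popularity distribution on the common files. They also gave an example in which private slices win. This leaves their first question open: \emph{when catalogs overlap, how many LRU slices should there be, and which requests should each one serve?}

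We show that a small change to the cache removes the need to search for a grouping. Every request flow gets its own LRU slice. A request may find its file in any slice, and then moves it to its own. We call this a \emph{hand-over cache}.

The analysis credits each hit to the \emph{previous} request for the file. Seen this way, a request pays for storage until the next request arrives, and earns a hit if that happens soon enough. Hand-over can only bring the next request closer. It therefore lowers the cost and raises the reward at the same time, whichever grouping it is compared with.

Our contributions, all for unit-size files, are the following.
\begin{itemize}
\item For stationary requests that are independent across files, hand-over matches every fixed grouping of flows into LRU slices, up to an explicit error and an explicit number of extra slots. This holds for the total hit rate and for the credited hit rate of each CP. It needs no assumption on popularities or on correlations among the requests for a file (Theorem~\ref{th:main}).

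\item For Poisson requests in the large-cache limit, the error and the extra space vanish, and the gain can be unbounded. Maximizing concave utilities of credited hit rates is a concave program for any pattern of overlap (Theorem~\ref{th:fluid}).

\item In the same limit, we find the exact worst-case total hit rate of the grouping of~\cite{DCNT} relative to the best grouping. It is optimal whenever popularity ratios between CPs vary by at most a factor of two, and two is sharp (Theorem~\ref{th:class}). In general the best grouping is NP-hard to find (Theorem~\ref{th:np}).

\item For the workloads of Theorem~\ref{th:main}, a polynomial-time online policy competes with all groupings in weighted credited hits, and hence in total hits (Theorem~\ref{th:online}). Under the random SAT assumption of~\cite{DS}, no polynomial-time policy, whatever its replacement rule, does so for weighted received hits (Theorem~\ref{th:sat}).
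\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:alloc} compares the designs, and Section~\ref{sec:online} treats online policies. Section~\ref{sec:eval} revisits the example of~\cite{DCNT}. Section~\ref{sec:related} covers limitations and related work, and Section~\ref{sec:end} concludes.

\section{Problem Setting \& Basic Model}\label{sec:model}
There are $K$ CPs serving files of unit size. The \emph{class} of a file is the set of CPs whose catalogs contain it. A \emph{flow} consists of the requests made through one CP for the files of one class. Thus two CPs have at most four flows. There are $L$ flows, flow $\ell$ has rate $\lambda_\ell$, and $\lambda=\sum_\ell\lambda_\ell<\infty$. Our guarantees for hand-over remain valid for any other division of requests into flows, such as one flow per CP.

\head{Workloads:}
The \emph{history} of a file lists the times and flows of its requests. No two requests are simultaneous. By a \emph{workload} we mean either of the following.
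\begin{itemize}
\item[(a)] There are countably many files. Their histories are independent, and each is stationary.
\item[(b)] The histories are the points of a Poisson process whose intensity measure is invariant under time shifts.
\end{itemize}
Case (b) includes shot-noise models, in which files appear and fade away. A \emph{Poisson workload} is case (a) with finitely many files, where flow $\ell$ requests file $i$ according to an independent Poisson process of rate $\lambda_{\ell,i}$. This is the model of~\cite{DCNT}. We put $\Lambda_i=\sum_\ell\lambda_{\ell,i}$ and assume $\Lambda_i>0$.

\head{Conventional Designs:}
A \emph{conventional design} $\D$ of size $C$ partitions the flows into groups. Group $p$ has an LRU slice of size $C_p\ge0$, with $\sum_pC_p\le C$. A request sees only the slice of its group. All three strategies of~\cite{DCNT} have this form: a single group ({\bf S1}), one group per CP ({\bf S2}), and one group per class ({\bf S3}, extended to $K$ CPs by their Algorithm~1).

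\head{Hand-Over:}
A hand-over cache has a slice of size $C_\ell$ for each flow $\ell$. A request of flow $\ell$ is a hit if its file is in any slice, in which case the file is removed from that slice. Hit or miss, the file is then put at the head of slice $\ell$. If this slice now holds more than $C_\ell$ files, its last file is evicted. No file is stored twice, and a request takes one lookup and a constant number of list operations.

\begin{lemma}\label{lem:path}
Let flow $\ell$ request file $i$ at time $t$. For $s\ge t$, let $Z(s)$ count the other files that are requested in $(t,s]$ and whose latest request in that interval belongs to $\ell$. Until its next request, file $i$ stays in the hand-over cache exactly as long as $Z$ has remained below $C_\ell$.
\end{lemma}
\begin{proof}
While $i$ is in the slice, no file ahead of it can be evicted. The files ahead of it are therefore those counted by $Z$. File $i$ is evicted when it reaches position $C_\ell+1$.
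\end{proof}

\head{Credited Hits:}
A hit is \emph{received} by the request that finds the file. It is \emph{credited} to the request that last put that copy at the head of its slice. By Lemma~\ref{lem:path}, whether a request of flow $\ell$ earns a credit depends only on $C_\ell$ and on later requests. The rate of credits of flow $\ell$ is thus a function $g_\ell(C_\ell)$ of its own slice size alone. In a conventional design, write $g_\ell^\D$ and $h_\ell^\D$ for the credited and received rates. In either kind of cache the credited rates sum to the total hit rate.

For Poisson workloads the two notions agree on conventional designs:
\begin{equation}\label{eq:same}
g_\ell^\D=h_\ell^\D .
\end{equation}
Indeed, a slice depends only on the times and file names of its requests. Given these, a request for file $i$ belongs to $\ell$ with probability $\lambda_{\ell,i}/x_i$, where $x_i$ is the rate of file $i$ at that slice. Flow $\ell$ gets this fraction of both the hits and the credits for $i$.

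\head{Cache Characteristic Time:}
The \emph{gap} of a request is the time until the next request for the same file by any flow. Let $G_\ell(T)$ be the rate of requests of flow $\ell$ with gap at most $T$. Let $Y_\ell(T)$ count the files that are requested in $(-T,0]$ and whose latest request there belongs to $\ell$, and let $c_\ell(T)=\E Y_\ell(T)$. Both $G_\ell$ and $c_\ell$ are nondecreasing. Their values at $T=\infty$ are defined as limits.

\begin{lemma}\label{lem:timer}
For every workload, finite $T\ge0$ and integer $m\ge0$,
\begin{align}
g_\ell(m)&\ge G_\ell(T)-\lambda_\ell\,\P(Y_\ell(T)\ge m),\label{eq:low}\\
g_\ell(m)&\le G_\ell(T)+\lambda_\ell\,\P(Y_\ell(T)\le m).\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:timer}.
\end{proof}

For a Poisson workload,
\begin{align}
c_\ell(T)&=\sum_i\frac{\lambda_{\ell,i}}{\Lambda_i}\bigl(1-e^{-\Lambda_iT}\bigr),\label{eq:c}\\
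G_\ell(T)&=\sum_i\lambda_{\ell,i}\bigl(1-e^{-\Lambda_iT}\bigr).\label{eq:G}
\end{align}
For a real size $C_\ell$, the characteristic time (CT) $T_\ell$ solves $c_\ell(T_\ell)=C_\ell$, with $T_\ell=\infty$ if $C_\ell\ge c_\ell(\infty)$. Put $\hat g_\ell(C_\ell)=G_\ell(T_\ell)$.

Replace every file by $n$ independent files with the same rates, and give slice $\ell$ the size $\lfloor nC_\ell\rfloor$. Its credited rate divided by $n$ then tends to $\hat g_\ell(C_\ell)$. To see this, apply the law of large numbers in \eqref{eq:low} with $T<T_\ell$ and in \eqref{eq:up} with $T>T_\ell$. If $T_\ell$ is $0$ or $\infty$, the missing bound is trivial.

A conventional slice is the case of a single flow. If it sees file $i$ at rate $x_i$ and has CT $T$, its occupancy and its limiting hit rates are
\begin{equation}\label{eq:conv}
\sum_{i:x_i>0}\bigl(1-e^{-x_iT}\bigr),\quad
\hat h_\ell^\D=\sum_{i:x_i>0}\lambda_{\ell,i}\bigl(1-e^{-x_iT}\bigr).
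\end{equation}
These are the formulas of~\cite{Fagin,Che} used in~\cite{DCNT}. We call this large-cache limit of a Poisson workload the \emph{CT model}.

\section{Cache Resource Allocation with Common Content}\label{sec:alloc}
We first compare hand-over with all conventional designs at once. We then ask what can be achieved by conventional designs alone.

\subsection{Caches with Hand-Over}
For $0<\delta\le1/e$, let $a=\ln(1/\delta)$ and
\begin{equation}\label{eq:Cdelta}
C^{[\delta]}=\bigl\lfloor C+3\sqrt{2aLC}+6aL\bigr\rfloor .
\end{equation}
The main result concerns finite caches and involves no approximation.

\begin{theorem}\label{th:main}
Consider any workload, any conventional design $\D$ of size $C$, and $0<\delta\le1/e$. There are integer sizes $C_\ell$ with $\sum_\ell C_\ell\le C^{[\delta]}$ such that the hand-over cache satisfies
\[
g_\ell(C_\ell)\ge g_\ell^\D-2\delta\lambda_\ell\quad\text{for every flow }\ell .
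\]
In particular, its overall hit probability is at least that of $\D$ minus $2\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Taking $\delta=1/C$ for $C\ge3$ gives the statement in the abstract. Appendix~\ref{app:main} also shows that, for fixed small $\delta$, the order $\sqrt{LC}$ cannot be reduced.

In the CT model, give CP $k$ a concave nondecreasing utility $U_k$, and write $\ell\in k$ for its flows. The allocation problem for a hand-over cache is
\begin{align}\label{eq:opt}
\text{maximize}\quad&\sum_{k=1}^KU_k\Bigl(\sum_{\ell\in k}\hat g_\ell(C_\ell)\Bigr)\\
\text{such that}\quad&\sum_\ell C_\ell\le C,\qquad C_\ell\ge0.\notag
\end{align}

\begin{theorem}\label{th:fluid}
The following hold in the CT model.
\begin{enumerate}
\item For every conventional design $\D$ of size $C$ there are sizes with $\sum_\ell C_\ell\le C$ and $\hat g_\ell(C_\ell)\ge\hat h_\ell^\D$ for all $\ell$. Hence the value of \eqref{eq:opt} is at least the utility of every conventional design.
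\item Each $\hat g_\ell$ is concave and nondecreasing, so \eqref{eq:opt} is a concave program.
\item With two CPs, the total hit rate of hand-over can exceed that of every conventional design of the same size by an arbitrarily large factor.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Consider a slice of $\D$ with rates $x_i$ and CT $T$. Give each of its flows the size $c_\ell(T)$. Since $x_i\le\Lambda_i$, each term of \eqref{eq:G} is at least the corresponding term of $\hat h_\ell^\D$. By concavity of $u\mapsto1-e^{-uT}$, the space used by these flows is
\[
\sum_i\frac{x_i}{\Lambda_i}\bigl(1-e^{-\Lambda_iT}\bigr)
\le\sum_{i:x_i>0}\bigl(1-e^{-x_iT}\bigr),
\]
which is at most the size of the slice. The inequality also holds for $T=\infty$.

2) For $C_\ell<c_\ell(\infty)$ we have
\begin{equation}\label{eq:slope}
\hat g_\ell'(C_\ell)=
\frac{\sum_i\Lambda_i\lambda_{\ell,i}e^{-\Lambda_iT_\ell}}
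{\sum_i\lambda_{\ell,i}e^{-\Lambda_iT_\ell}} .
\end{equation}
This is a weighted mean of the $\Lambda_i$. Its derivative in $T_\ell$ is minus their variance under the same weights. The slope is therefore positive and nonincreasing. Beyond $c_\ell(\infty)$ the continuous function $\hat g_\ell$ is constant.

3) Take a single class and an integer $M\ge1$. The two CPs request one file at rates $(1,M)$ and each of $M^2$ other files at rates $(0,1)$. Let $C=1/(M+1)$. This equals $c_1(\infty)$, so giving all the space to CP~1 yields hit rate $1$.

By concavity and \eqref{eq:slope} for a single flow, a conventional slice has hit rate at most $\sum_ix_i^2/\sum_ix_i$ per unit of space. For the three possible groups this ratio is
\[
1,\qquad\frac{2M}{M+1},\qquad\frac{2M^2+2M+1}{M^2+M+1}.
\]
All three are below $2$. Every conventional design thus has hit rate below $2/(M+1)$.
\end{proof}

\subsection{Caches without Hand-Over}
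It is argued in~\cite{DCNT} that {\bf S3} should be best when CPs have similar popularity patterns. We determine how similar they must be. Say that a Poisson workload has \emph{spread} at most $\rho\ge1$ if
\begin{equation}\label{eq:spread}
\lambda_{\ell,i}\,\lambda_{\ell',i'}\le\rho\,\lambda_{\ell,i'}\,\lambda_{\ell',i}
\end{equation}
for all flows $\ell,\ell'$ and files $i,i'$ of the same class. In words, the ratio between the rates of two CPs varies over a class by at most a factor $\rho$. Total rates and different classes are not constrained.

\begin{theorem}\label{th:class}
In the CT model with spread at most $\rho$, the total hit rate of {\bf S3} with optimal sizes is at least
\[
\phi(\rho)=\begin{cases}1,&\rho\le2,\\[2pt]4(\rho-1)/\rho^2,&\rho>2,\end{cases}
\]
times that of every conventional design of the same size. For every $\rho$ this constant is best possible, already for two CPs.
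\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

Theorem~5 of~\cite{DCNT} corresponds to $K=2$ and $\rho=1$, with {\bf S2} as the competitor. Without a bound on the spread, no efficient rule finds the best grouping unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:np}
In the CT model it is NP-hard to find the grouping of a conventional design with maximum total hit rate. This holds even with a single class and rates $\lambda_{\ell,i}\in\{0,1,3,6\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:np}.
\end{proof}

\subsection{Implications}
\head{Grouping Can Be Skipped.}
In the CT model the best grouping is hard to find, but \eqref{eq:opt} yields a cache with at least its total hit rate. For disjoint catalogs no file is ever handed over, and \eqref{eq:opt} is the program of~\cite{DCNT}.

\head{Credits as Payments.}
Suppose that a miss costs its CP a price $\pi$. Let the CP that receives a hit pay the same price to the CP credited with it. CP $k$ then pays at net rate $\pi\sum_{\ell\in k}(\lambda_\ell-g_\ell)$, exactly as if its hit rate were its credited rate. By \eqref{eq:same}, these payments cancel in a conventional design under Poisson requests. In the CT model, hand-over with this settlement therefore leaves no CP worse off. Without settlement a CP may lose, since its received hit rate may fall.

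\head{Concavity Fails in Joint Slices.}
The proof of \cite[Theorem~6]{DCNT} assumes that the hit rate of each CP in a joint slice is concave in the slice size. This can fail. Let CP~1 request one common file at rate $1$, and CP~2 another at rate $2$. With $y=e^{-T}$, the size is $2-y-y^2$ and CP~1 has hit rate $1-y$. Its slope with respect to size is $1/(1+2y)$, which increases with size.

\section{Online Algorithms}\label{sec:online}
The sizes in Theorem~\ref{th:main} depend on the workload, which the operator usually does not know. We now ask whether they can be learned efficiently.

An online policy is given $L$, $C$, an accuracy $\eps\in(0,1/e]$, and weights $w_\ell\in[0,1]$. It starts empty at time $0$, observes the flow and file of each request, and stores at most $C^{[\eps]}$ files. It may use any randomized replacement rule. We call it \emph{efficiently competitive} if two conditions hold. First, it runs in time polynomial in $L$, $C$, $1/\eps$ and the number of requests seen. Second, there is a polynomial $q\ge1$ such that, for every workload, every conventional design $\D$ of size $C$ and every $t$,
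\begin{multline}\label{eq:comp}
\E[\text{weight of hits in }[0,t]]\\
\ge t\bigl(W(\D)-4\eps\lambda\bigr)-q(L,C,1/\eps).
\end{multline}
There are two versions. For \emph{credited hits}, a hit has the weight of the credited flow and $W(\D)=\sum_\ell w_\ell g_\ell^\D$. For \emph{received hits}, it has the weight of the receiving flow and $W(\D)=\sum_\ell w_\ell h_\ell^\D$. With equal weights the two coincide.

\subsection{Credited Hits}
Lemma~\ref{lem:path} lets us score each slice separately. Algorithm~\ref{alg} uses these scores in the exponential weights method. Let $\mathcal X$ be the set of nonnegative integer vectors $(m_1,\dots,m_L)$ with sum at most $C^{[\eps]}$, and let $B=\lceil C^{[\eps]}/\eps\rceil$.

\begin{algorithm}[t]
\caption{Online sizing of a hand-over cache.}\label{alg}
\begin{algorithmic}[1]
\State $R_\ell(m)\gets0$ for all $\ell$ and $0\le m\le C^{[\eps]}$.
\For{each block of $B$ consecutive requests}
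\State Draw sizes from $\mathcal X$ with probability proportional to $\exp\bigl(\frac{\eps}{B}\sum_\ell w_\ell R_\ell(m_\ell)\bigr)$.
\State Resize the slices, evicting from their tails, and serve the block.
\State For all $\ell$ and $m$, replay the block on an initially empty slice $\ell$ of size $m$, and add its credits to $R_\ell(m)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:online}
Algorithm~\ref{alg} is efficiently competitive for credited hits.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

\subsection{Received Hits}
One might hope that a better policy would give the same guarantee without credits. The following assumption of Daniely and Shalev-Shwartz \cite[Assumption~1.1]{DS} rules this out. A random $r$-SAT formula has independent uniform clauses, each with $r$ literals on distinct variables.

\head{Random SAT Assumption.}
For every $d$ there is an $r$ such that no randomized polynomial-time algorithm does both of the following on $r$-SAT formulas with $v$ variables and $v^d$ clauses. On every satisfiable formula, it answers ``satisfiable'' with probability at least $3/4$. On a $1-o(1)$ fraction of random formulas, it answers ``random'' with probability at least $3/4$.

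\begin{theorem}\label{th:sat}
Under the random SAT assumption, no policy is efficiently competitive for received hits. This holds even for shot-noise workloads with a single class and weights in $\{0,1\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

\section{Evaluation}\label{sec:eval}
We evaluate the CT formulas on the example of~\cite{DCNT} in which {\bf S2} beats {\bf S3}. There are three classes of equal mass, normalized to $1$, and $C=2$. The private files of the two CPs have rates $20$ and $30$. Half of the common files have rates $(0.2,30)$, and the other half have rates $(2,0.2)$. The total rate is $66.2$.

Give the private flow of CP~2 size $1$, which earns $30$. Give its common flow the CT $0.159$. By \eqref{eq:c} and \eqref{eq:G}, this uses space $0.506$ and earns $14.906$. The remaining $0.494$ goes to the private flow of CP~1 and earns $9.880$. Table~\ref{tbl} shows that hand-over beats both strategies. It also comes close to the best static placement, which requires the popularity of every file.

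\begin{table}[t]
\centering
\caption{Hit probabilities in the example of~\cite{DCNT}.}\label{tbl}
\begin{tabular}{|l|c|}
\hline
{\bf S3} with optimal sizes~\cite{DCNT} & 0.804\\
{\bf S2} with optimal sizes~\cite{DCNT} & 0.816\\
Hand-over & 0.828\\
Best static placement & 0.832\\
\hline
\end{tabular}
\end{table}

\section{Discussions and Related Work}\label{sec:related}
\head{Scope.}
Our benchmark is the family of conventional designs. We do not claim that hand-over beats frequency-based policies, or other architectures in which a request searches several slices. Independence across files excludes surges that affect a whole catalog. The extra space in Theorem~\ref{th:main} is a small fraction of $C$ only when $L\ln(1/\delta)$ is much smaller than $C$. If there are too many classes, one can use one flow per CP. The guarantee then covers all groupings of whole CPs.

\head{Related Work.}
Without common data, the reduction of sharing to partitioning appears in~\cite{DCNT} and, for processor caches, in Brock et al.~\cite{Brock}. Tan et al.~\cite{Tan} derive asymptotic miss ratios for heavy-tailed popularities and show that enough overlap can make pooling better than separation for every flow. Chu et al.~\cite{Chu} prove NP-hardness for a different problem, that of routing CPs with disjoint catalogs to several caches.

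The closest architecture is that of Kesidis et al.~\cite{Kesidis}, which builds on FairRide~\cite{Pu}. It keeps one LRU list per proxy and divides the size of a file among the lists that contain it. They prove that it dominates private caches of the same sizes, and they approximate it by coupled equations. Hand-over charges a file only to its last requester. This decouples the slices and permits a comparison with all groupings.

Moving a block to its latest user is an old idea in multiprocessors~\cite{Cox}. Our contribution is the guarantee it gives for cache allocation. The link between windows and gaps goes back to Denning and Schwartz~\cite{Denning}. Our concentration arguments follow the justifications of the CT approximation in~\cite{Fagin,Jiang,LT}. Algorithm~\ref{alg} combines exponential weights~\cite{CL} with shadow measurements like those of~\cite{QP}. Mixing the clauses of a formula with random decoys, as in the proof of Theorem~\ref{th:sat}, is adapted from~\cite{DS}.

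\section{Conclusion}\label{sec:end}
For stationary requests that are independent across files, overlapping catalogs need not force a choice between duplication and interference. One LRU slice per flow, with hand-over, matches the total hit rate of every conventional design up to the explicit error and extra space of Theorem~\ref{th:main}. If hits are credited to the previous requester, the same holds for each CP, and in the CT model utility maximization is again a concave program. For weighted received hits, the corresponding online guarantee is impossible under the random SAT assumption.

\appendices

\section{Proof of Lemma~\ref{lem:timer}}\label{app:timer}
Fix a measurable property of histories. Let $Y$ count the files that have it, and assume $\mu=\E Y<\infty$. A request at time $t$ \emph{sees} the number of files, other than its own, whose histories have the property when time is measured from $t$.

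\begin{lemma}\label{lem:see}
Requests of flow $\ell$ that see at least $m$ have rate at most $\lambda_\ell\P(Y\ge m)$. Those that see at most $m-1$ have rate at most $\lambda_\ell\P(Y\le m)$. Moreover, for $a>0$,
\begin{align}
\P\bigl(Y\ge\mu+\sqrt{2a\mu}+a\bigr)&\le e^{-a},\label{eq:tailup}\\
\P\bigl(Y\le\mu-\sqrt{2a\mu}\bigr)&\le e^{-a}\quad\text{if }\mu>0.\label{eq:taillow}
\end{align}
\end{lemma}
\begin{proof}
In case (a), the count without file $i$ is stationary, is independent of the history of $i$, and lies between $Y-1$ and $Y$. Multiply the relevant probability by the rate at which $\ell$ requests $i$, and sum over $i$. In case (b), the Mecke equation \cite[Theorem~4.1]{LP} says that, seen from one point of a Poisson process, the other points have the law of the original process. The number seen thus has the law of $Y$.

The variable $Y$ is a sum of independent indicators in case (a) and is Poisson in case (b). In both cases the Chernoff bounds give $\P(Y\ge\mu+x)\le e^{-x^2/(2\mu+2x/3)}$ and $\P(Y\le\mu-x)\le e^{-x^2/(2\mu)}$. These imply \eqref{eq:tailup} and \eqref{eq:taillow}.
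\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:timer}]
Suppose that a request of flow $\ell$ at time $t$ earns a credit and has gap larger than $T$. Lemma~\ref{lem:path} gives $Z(t+T)\le m-1$. The corresponding count over all files has the law of $Y_\ell(T)$, so Lemma~\ref{lem:see} gives \eqref{eq:up}.

Inequality \eqref{eq:low} is trivial for $m=0$, so let $m\ge1$. Suppose that a request of flow $\ell$ at time $t$ has gap at most $T$ and earns no credit. Its file is evicted at a time $s<t+T$ by a request of flow $\ell$ for another file $j$. Just before $s$, the slice holds $m$ files other than $j$. Each was last requested by $\ell$, at a time in $[t,s)\subset(s-T,s]$. The evicting request therefore sees at least $m$, for the property that defines $Y_\ell(T)$.

A request evicts at most one file, so this map from uncredited requests to evicting requests is one-to-one. It moves times by less than $T$ and hence preserves rates. Lemma~\ref{lem:see} now gives \eqref{eq:low}.
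\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
Fix a group $p$ of $\D$. Let $N_p(T)$ be the number of distinct files that it requests in $(-T,0]$. A file is counted by at most one $Y_\ell(T)$. If that flow belongs to $p$, the file is also counted by $N_p(T)$. Hence
\begin{equation}\label{eq:space}
\sum_{\ell\in p}c_\ell(T)\le\E N_p(T).
\end{equation}
Define
\[
\mu_p=\bigl(\sqrt{C_p}+\sqrt{2a}\bigr)^2,\quad
T_p=\sup\{T:\E N_p(T)\le\mu_p\}.
\]
The function $\E N_p$ is nondecreasing, is $\lambda$-Lipschitz, and vanishes at $0$. Thus $\E N_p(T_p)=\mu_p$ if $T_p$ is finite.

We first show that, for $\ell\in p$,
\begin{equation}\label{eq:design}
g_\ell^\D\le G_\ell(T_p)+\delta\lambda_\ell .
\end{equation}
If $T_p=\infty$, this holds because a credited request has a finite gap. Otherwise, consider a request at time $t$ that is credited in $\D$ and has gap larger than $T_p$. Its file stays in slice $p$ throughout $(t,t+T_p]$ without being requested. The group therefore requests at most $C_p-1$ other files in this interval. By Lemma~\ref{lem:see}, such requests have rate at most $\lambda_\ell\P(N_p(T_p)\le C_p)$. Since
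\[
C_p\le\sqrt{\mu_pC_p}=\mu_p-\sqrt{2a\mu_p},
\]
the probability is at most $\delta$ by \eqref{eq:taillow}. This proves \eqref{eq:design}.

Now put $b_\ell=c_\ell(T_p)$ and $C_\ell=\lceil b_\ell+\sqrt{2ab_\ell}+a\rceil$. For every finite $T\le T_p$, inequalities \eqref{eq:low} and \eqref{eq:tailup} give $g_\ell(C_\ell)\ge G_\ell(T)-\delta\lambda_\ell$. Take $T=T_p$, or let $T\to\infty$ if $T_p=\infty$. Together with \eqref{eq:design}, this gives $g_\ell(C_\ell)\ge g_\ell^\D-2\delta\lambda_\ell$.

It remains to add up the sizes. Let $u=\sqrt{2aL}$. There are at most $L$ groups, so \eqref{eq:space} and the Cauchy--Schwarz inequality give
\[
\sum_\ell b_\ell\le\sum_p\mu_p\le\bigl(\sqrt C+u\bigr)^2 .
\]
Using Cauchy--Schwarz again, and $(a+1)L\le u^2$,
\begin{align*}
\sum_\ell C_\ell&\le\bigl(\sqrt C+u\bigr)^2+u\bigl(\sqrt C+u\bigr)+u^2\\
&=C+3\sqrt{2aLC}+6aL .\qedhere
\end{align*}
\end{proof}

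\emph{Remark.} To see that order $\sqrt{LC}$ is needed, take $L>4$ CPs with disjoint catalogs. Each creates files at Poisson rate $\nu$, and each file is requested twice, one time unit apart. Between these two requests, each CP requests a Poisson number of other files with mean $2\nu$. Let $\nu\to\infty$ and apply the central limit theorem. A shared cache of size $C=\lceil2\nu L+2\sqrt{2\nu L}\rceil$ serves more than $97\%$ of second requests. A slice of size at most $2\nu+\sqrt{2\nu}$ serves fewer than $85\%$. For $\delta=0.01$ the permitted loss is $4\%$ of second requests, so every slice must be larger than that. The extra space is at least $(\sqrt L-2-o(1))\sqrt C$.

\section{Proof of Theorem~\ref{th:class}}\label{app:class}
\begin{proof}
Maximizing a quadratic gives
\begin{equation}\label{eq:kappa}
\kappa:=\max_{0\le s\le1}s\bigl(s+\rho(1-s)\bigr)=1/\phi(\rho).
\end{equation}
Take any conventional design. We may assume that its CTs are finite, by replacing infinite ones with a large number and passing to the limit.

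Fix a class. Number the slices that serve its flows so that their CTs satisfy $T_1\ge\dots\ge T_m$. Put $T_{m+1}=0$ and $\Delta_j=T_j-T_{j+1}$. For a file $i$ of the class, let $\alpha_{p,i}$ be the fraction of its requests that go to slice $p$. Define
\[
s_{j,i}=\sum_{p\le j}\alpha_{p,i},\quad
\sigma_j=\min_is_{j,i},\quad
T=\sum_{j=1}^m\Delta_j\sigma_j .
\]
Under {\bf S3} we give this class a slice with CT $T$.

\emph{Space.} For each file, $T\le\sum_j\Delta_js_{j,i}=\sum_p\alpha_{p,i}T_p$. Since $1-e^{-x}$ is increasing and subadditive,
\[
1-e^{-\Lambda_iT}\le\sum_p\bigl(1-e^{-\Lambda_i\alpha_{p,i}T_p}\bigr).
\]
So no file occupies more space than it did in the given design.

\emph{Hits.} Let $i'$ attain the minimum that defines $\sigma_j$. Sum \eqref{eq:spread} over the flows $\ell$ of the class in slices $1,\dots,j$ and its flows $\ell'$ in the other slices. Dividing by $\Lambda_i\Lambda_{i'}$ gives
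\[
s_{j,i}(1-\sigma_j)\le\rho\,\sigma_j(1-s_{j,i}).
\]
Equivalently, $s_{j,i}\le\sigma_j(s_{j,i}+\rho(1-s_{j,i}))$. By \eqref{eq:kappa}, $s_{j,i}^2\le\kappa\sigma_j$. Therefore
\[
\sum_p\alpha_{p,i}^2T_p=\sum_j\Delta_j\sum_{p\le j}\alpha_{p,i}^2
\le\sum_j\Delta_js_{j,i}^2\le\kappa T .
\]
By Jensen's inequality and $\kappa\ge1$, the hit probability of file $i$ in the given design satisfies
\begin{align*}
\sum_p\alpha_{p,i}\bigl(1-e^{-\Lambda_i\alpha_{p,i}T_p}\bigr)
&\le1-e^{-\kappa\Lambda_iT}\\
&\le\kappa\bigl(1-e^{-\Lambda_iT}\bigr).
\end{align*}
Multiplying by $\Lambda_i$ and summing over all files proves the bound.

\emph{Sharpness.} Only $\rho>2$ needs an example. Let $s=\rho/(2\rho-2)<1$, which attains the maximum in \eqref{eq:kappa}. Let $\sigma=s/(s+\rho(1-s))$, so that $s^2/\sigma=\kappa$. Take two CPs and a single class. One file has total rate $1$, of which CP~1 contributes the fraction $s$. Each of $M^3$ other files has total rate $M^{-2}$, of which CP~1 contributes the fraction $\sigma$. The spread is $s(1-\sigma)/(\sigma(1-s))=\rho$.

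As $C\to0$, the hit rate of a slice per unit of space tends to $\sum_ix_i^2/\sum_ix_i$. For {\bf S3} this is $1/M$. For the design that gives all the space to CP~1 it is $(s^2+\sigma^2/M)/(s+\sigma M)$. The ratio of the second to the first tends to $\kappa$ as $M\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{th:np}}\label{app:np}
\begin{proof}
We reduce from maximum cut in unweighted graphs, which is NP-hard~\cite{GJS}. Given a graph with $m\ge1$ edges, take one CP for each vertex and a further CP~$0$. All CPs have the same catalog. For each edge, create
\begin{itemize}
\item $512$ files requested at rate $6$ by CP~$0$ and at rate $1$ by each endpoint;
\item for each endpoint, $519$ files requested only by that endpoint, at rate $1$.
\end{itemize}
These are the $J=1550m$ \emph{edge files}. Let $C=80J^2$. Add $2C$ files requested only by CP~$0$, at rate $3$.

Consider any design. Let $S$ be the set of vertices grouped with CP~$0$. Let their slice have size $C-u$, rates $x_i$ and CT $T$, and put $z=e^{-T}$. The slice is full, so its hit rate is $3(C-u)+\Phi_S(z)$, where
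\[
\Phi_S(z)=\sum_{\text{edge files }i}(x_i-3)(1-z^{x_i}).
\]
In any other slice each file has rate at most $2$. Those slices therefore have total hit rate at most $2u$. The total hit rate $H$ satisfies
\begin{equation}\label{eq:H}
H\le3C-u+\Phi_S(z),
\end{equation}
with equality if $u=0$.

Let $\omega\in[0,J]$ be the space taken by edge files in the slice of CP~$0$. From $C-u=2C(1-z)+\omega$ we get $z-\frac12=(u+\omega)/(2C)$. Each edge file has $x_i\in\{0,1,6,7,8\}$, so $|\Phi_S'|\le40J$ on $[0,1]$. Hence
\begin{equation}\label{eq:Phi}
\bigl|\Phi_S(z)-\Phi_S(\tfrac12)\bigr|\le\frac{u+J}{4J}\le u+\frac14 .
\end{equation}
An edge with $0$, $1$ or $2$ endpoints in $S$ contributes to $\Phi_S(\frac12)$, respectively,
\begin{align*}
512\cdot3\,(1-2^{-6})&=1512,\\
512\cdot4\,(1-2^{-7})-519&=1513,\\
512\cdot5\,(1-2^{-8})-1038&=1512.
\end{align*}
Thus $\Phi_S(\frac12)=1512m+\mathrm{cut}(S)$.

By \eqref{eq:H} and \eqref{eq:Phi}, every design has $H\le3C+1512m+\mathrm{cut}(S)+\frac14$. For every $S$, the design with $u=0$ has $H\ge3C+1512m+\mathrm{cut}(S)-\frac14$. Cut sizes are integers, so the set $S$ of an optimal design is a maximum cut.
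\end{proof}

\section{Proof of Theorem~\ref{th:online}}\label{app:online}
\begin{proof}
The replays take polynomial time. The sampling weights are products over flows, subject to one constraint on the sum of the sizes. Dynamic programming over partial sums therefore draws a sample in $O(L(C^{[\eps]})^2)$ arithmetic operations.

Fix a sequence of $N$ requests. It has $n\le N/B+1$ blocks, the last possibly incomplete. The \emph{score} of a size vector in a block is the weight of the credits it earns in the replay. Scores lie in $[0,B]$. By Lemma~\ref{lem:path}, the real cache earns at least the score of the vector drawn. A cache with fixed sizes earns at most its total score plus $(n-1)C^{[\eps]}\le\eps N$. This is because each additional credit comes from a file held at a block boundary.

With learning rate $\eps$ and payoffs in $[0,1]$, exponential weights has expected regret at most $\ln|\mathcal X|/\eps+n\eps/8$ over $n$ rounds \cite[Theorem~2.2]{CL}. Here $|\mathcal X|\le(C^{[\eps]}+1)^L$. In expectation the algorithm thus falls short of any fixed sizes by at most
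\[
\tfrac98\eps N+B\bigl(1+L\ln(C^{[\eps]}+1)/\eps\bigr).
\]

Apply this to the requests in $[0,t]$, for which $\E N=\lambda t$, and to the sizes of Theorem~\ref{th:main} with $\delta=\eps$. With those sizes, the requests in $[0,t]$ earn credits of expected weight at least $t(W(\D)-2\eps\lambda)$. At most $C^{[\eps]}$ of the corresponding hits occur after time $t$. This proves \eqref{eq:comp}.
\end{proof}

\section{Proof of Theorem~\ref{th:sat}}\label{app:sat}
\begin{proof}
Suppose that such a policy exists, with polynomial $q$. Let $d_0=3+2\deg q$ and $d=2d_0+1$. For any fixed $r$, we build the algorithm that the assumption forbids.

Set $\eta=2^{-r}$, $s=\eta/100$ and $\gamma=\eta/10$. Choose an integer $M$ with $e^{-Ms}\le\eta/100$, and let $\eps=\eta\gamma/(800(rM+1))$. These are constants. For a formula on $v$ variables, put
\[
\nu=v^2,\qquad C=\lfloor\nu(1-0.48\eta)\rfloor,\qquad L=2v+1,
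\]
and $t=\lceil q(L,C,1/\eps)\rceil$. Throughout, $v$ is large.

\emph{The workload.} There is one CP for each literal, with weight $0$, and a CP~$0$ with weight $1$. All have the same catalog. Files are born at Poisson rate $\nu$ and live for one time unit. Each is independently \emph{genuine} or a \emph{decoy}, with equal probabilities, and its name does not reveal which. A genuine file carries a clause drawn uniformly from the formula. A decoy carries a fresh random clause.

While a file lives, each literal of its clause requests it at Poisson rate $M$. CP~$0$ requests each live genuine file at Poisson rate $\gamma$. This is a workload of type (b) with $\lambda\le\nu(rM+1)$.

Let $X$ be the number of hits received by CP~$0$ in $[0,t]$, divided by $\gamma\nu t/2$. That CP's requests to one file are dominated by a Poisson variable with mean $\gamma$. Its total number of requests in $[0,t]$ is compound Poisson, with mean $\gamma\nu t/2$ and variance at most $\nu(t+1)(\gamma+\gamma^2)/2$. Hence $\E X^2\le2$.

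\emph{Satisfiable formulas.} Fix a satisfying assignment. Let $\D$ give all $C$ slots to the group formed by CP~$0$ and the true literals. A decoy can reach this slice only if its clause is satisfied, which has probability $1-\eta$. The number of other files that reach the slice in a window of length $s$ is thus dominated by a Poisson variable with mean
\[
\nu(1+s)(1-\eta/2)\le\nu(1-0.49\eta).
\]
It is below $C$ with probability $1-o(1)$.

The clause of a genuine file has a true literal. At a request of CP~$0$, the age of the file is uniform on $(0,1)$. That literal has therefore requested the file in the last $s$ time units, except with probability at most $s+e^{-Ms}\le0.02\eta$. It follows that
\[
W(\D)\ge(1-0.03\eta)\,\gamma\nu/2 .
\]
Both $4\eps\lambda$ and $q/t$ are at most $0.01\eta\gamma\nu/2$. So \eqref{eq:comp} gives
\begin{equation}\label{eq:yes}
\E X\ge1-0.05\eta .
\end{equation}

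\emph{The null workload.} Now let genuine files also carry fresh random clauses. Condition on all births, all clauses, all requests by literals, and the coins of the policy. These are independent of which files are genuine. Given also the past requests of CP~$0$, a live file that this CP has never requested is genuine with probability at most $1/2$. CP~$0$ thus requests it with conditional intensity at most $\gamma/2$.

The remaining live files have intensity $\gamma$, and their expected number is at most $\gamma\nu/2$. The policy holds at most $C^{[\eps]}=C+O(v^{3/2})\le\nu(1-0.47\eta)$ files. Its expected hit intensity for CP~$0$ is therefore at most $(\gamma/2)(C^{[\eps]}+\gamma\nu/2)$ at all times. Consequently
\begin{equation}\label{eq:no}
\E X\le1-0.47\eta+\gamma/2=1-0.42\eta .
\end{equation}

\emph{The algorithm.} Given a formula, simulate the policy on its workload $v$ times independently. Answer ``satisfiable'' if the average of $X$ is at least $1-0.2\eta$, and ``random'' otherwise. Only files born in $[-1,t]$ matter. Using polynomially many bits for the times, and stopping after polynomially many events, changes the outcome with probability $o(1)$. The algorithm thus runs in polynomial time.

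On a satisfiable formula it is correct with probability $1-o(1)$, by \eqref{eq:yes} and Chebyshev's inequality.

For a random formula, the number of clause draws over all runs is Poisson with mean $v\nu(t+1)/2=O(v^{d_0})$. The formula has $v^{2d_0+1}$ clauses, so some position is drawn twice with probability $O(1/v)$. Until that happens, every clause drawn is a fresh random clause. The runs can therefore be coupled to agree with $v$ independent runs on the null workload with probability $1-o(1)$. By \eqref{eq:no} and Chebyshev's inequality, the answer is ``random'' with probability $1-o(1)$ over the formula and the coins. By Markov's inequality, it is ``random'' with probability at least $3/4$ for a $1-o(1)$ fraction of formulas. This contradicts the assumption.
\end{proof}

\end{document}
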